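# Regression games and the range of Young's axiomatization

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression game assigns to each coalition of $n$ groups of regressors the variance that the coalition explains. Pintér (2011) placed these games between the strictly monotone and the monotone games, and proved that Young's axioms characterize the Shapley value on the whole class. We describe the class exactly, and we ask how rich the models must be for the axiomatization to hold. Allow each group at most $d$ non-zero canonical correlations with the remaining regressors. If $d\ge 2^{\lceil n/2\rceil-1}$, then the axiomatization holds, even with marginality in place of strong monotonicity. If $n$ is large and $1\le d\le 2^{n/2}/n^9$, then it fails: another solution meets all of Young's axioms and differs from the Shapley value in almost every model with $d$ regressors per group. Thus the threshold is $2^{n/2}$ up to a polynomial factor.

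**Keywords** TU game · Regression game · Shapley value · Young's axiomatization · Canonical correlations

## 1 Introduction

Suppose that the regressors of a linear model are divided into $n$ groups, and that we want to share the explained variance among the groups. The variances explained by the coalitions of groups form a transferable utility (TU) game, and the usual answer is the Shapley value of this game. Do natural requirements force this answer?

The requirements are those of Young (1985). The shares add up to the total fit, interchangeable groups receive equal shares, and a group does not lose when all its marginal contributions grow. Pintér (2011) proved that on the class of all regression games only the Shapley value meets them. His class puts no bound on the size of a group, and his proof uses this freedom: it first shows that every strictly monotone game is a regression game, and then passes to the boundary by strong monotonicity.

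*Our first result* replaces Pintér's two inclusions by an equality. A game is a regression game if and only if it is monotone and any two players who separately add nothing to a coalition also add nothing jointly. One further condition describes the games of models without exact collinearity.

*Our main result* locates the point at which the axioms become strong enough. We measure a model by the largest number $d$ of non-zero canonical correlations between one group and the remaining regressors. This number is at most the size of the largest group.

- For $d\ge 2^{\lceil n/2\rceil-1}$ the axiomatization holds, and strong monotonicity can be weakened to marginality. In particular, Pintér's theorem holds with this weaker axiom.
- For large $n$ and $1\le d\le 2^{n/2}/n^9$ it fails, even with strong monotonicity. So, for large $n$, no polynomial bound on the group sizes is compatible with it.

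We do not decide the cases between these two bounds.

The use of the Shapley value in regression goes back to Lindeman et al. (1980), Chevan and Sutherland (1991) and Lipovetsky and Conklin (2001); see Grömping (2007) for a discussion. Huettner and Sunder (2012) give axiomatic arguments for it, and for the Owen value when regressors are grouped. Young's axiomatization has been established on other restricted domains by Neyman (1989), Khmelnitskaya (2003) and Pintér (2015). The last paper covers the monotone and the strictly monotone games under marginality.

Our first result is related to the theorem of Cover and Van Campenhout (1977) that Gaussian models realize all monotone rankings of sets of measurements. Its two conditions are forms of the composition and intersection properties of Gaussian conditional independence (Lněnička and Matúš, 2007), so only their sufficiency is at issue. Our constructions resemble the general secret sharing scheme of Ito et al. (1989). In the negative result we copy a single generic linear dependence many times, a device familiar from the study of secant varieties and generic rigidity.

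Section 2 describes the classes of regression games, and Section 3 proves the main result.

## 2 Regression games

Notation: $N=\{1,\dots,n\}$ with $n\ge2$, and $\mathcal G^N$ is the space of games, that is, of real functions $v$ on the subsets of $N$ with $v(\emptyset)=0$. We write $S\cup i$ for $S\cup\{i\}$ and $S\cup ij$ for $S\cup\{i,j\}$. Let $x_i(S)=1$ if $i\in S$ and $x_i(S)=0$ otherwise. Put $\alpha=\sum_i x_i$ and $\mathrm{Add}=\{\sum_i t_ix_i: t_i\ge0\}$. Random variables are centered and have finite variance, and their inner product is the covariance.

**Definition 1** A *model* consists of an explained variable $\eta$ and a finite family of regressors for each player. Let $V_S$ be the span of the regressors of the players in $S$, and let $p_S$ be the orthogonal projection of $\eta$ on $V_S$. The model generates the game $v(S)=\|p_S\|^2$. It is *nonsingular* if all its regressors together are linearly independent.

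**Definition 2** We use the following classes of games.

- $\mathcal G_R$ consists of the games generated by all models. These are the regression games of Pintér (2011).
- $\mathcal G_{ns}$ consists of the games generated by nonsingular models.
- $\mathcal G_d$ consists of the games generated by models with at most $d$ regressors per player.
- $\mathcal R_d$ consists of the games generated by models in which, for each $i$, the matrix of covariances between the regressors of $i$ and those of $N\setminus i$ has rank at most $d$.

This rank is the number of non-zero canonical correlations between $V_i$ and $V_{N\setminus i}$. Rescaling $\eta$ shows that all four classes are cones.

Consider the following conditions, required for all $S$ and all distinct $i,j\notin S$:
$$v(S\cup i)=v(S\cup j)=v(S)\ \Longrightarrow\ v(S\cup ij)=v(S), \tag{U}$$
$$v(S\cup i)=v(S\cup j)=v(S\cup ij)\ \Longrightarrow\ v(S)=v(S\cup ij). \tag{I}$$

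**Theorem 1** *A game belongs to $\mathcal G_R$ if and only if it is monotone and satisfies (U). It belongs to $\mathcal G_{ns}$ if and only if it is monotone and satisfies (U) and (I). In both cases $2^{n-1}$ regressors per player suffice.*

For the proof, join $S$ and $S\cup i$ by an edge whenever they have the same value. Call the components of the resulting graph *plateaus*. If $v$ is monotone, then nested coalitions of equal value lie in the same plateau.

**Lemma 1** *Let $v$ be monotone. Under (U) each plateau $P$ has a largest member $P^+$. Under (I) it has a smallest member $P^-$.*

*Proof* Assume (U), and put $\mathrm{cl}(S)=\{j: v(S\cup j)=v(S)\}$. Let $i\in \mathrm{cl}(S)$. Then $\mathrm{cl}(S)\subseteq \mathrm{cl}(S\cup i)$ by (U), and the reverse inclusion follows from monotonicity. So $\mathrm{cl}$ is constant on a plateau. Its value contains every member of the plateau, and is itself a member, as we see by adding its elements one at a time. For the second statement apply the first to the dual game $v(N)-v(N\setminus S)$. ∎

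*Proof (of Theorem 1)* Regression games are monotone. The equality $v(S\cup i)=v(S)$ means that $\eta-p_S\perp V_i$, which gives (U). In a nonsingular model the premise of (I) implies $p_{S\cup ij}\in V_{S\cup i}\cap V_{S\cup j}=V_S$, which gives (I).

Conversely, let $v$ be monotone and satisfy (U). Fix $c>v(N)$ and put $t_P=c-v(P)$ for each plateau $P$. Define
$$\Gamma_{PQ}=\min(t_P,t_Q)-\varepsilon\,\mathbf 1[t_P=t_Q]+\varepsilon\,\mathbf 1[P=Q].$$
The matrix $(\min(t,t'))$, indexed by distinct positive numbers, is positive definite. It remains so after subtracting $\varepsilon\,\mathrm{Id}$ for small $\varepsilon>0$. Repeating rows and columns and then adding $\varepsilon\,\mathrm{Id}$ shows that $\Gamma$ is positive definite.

Take random variables $r_P$ with covariance matrix $\Gamma$, and let $(r_P^*)$ be the dual basis of their span. Let $P_0$ be the plateau of $\emptyset$; it is the only plateau of value $0$. Set $\eta=r_{P_0}$, and give player $i$ the regressors $r_Q^*$ with $i\notin Q^+$. There are at most $2^{n-1}$ of them. Within the span of the $r_P$ we have
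$$V_S=\{r_Q: S\subseteq Q^+\}^\perp .$$

Let $S\in P$. Then $r_P\perp V_S$. If $S\subseteq Q^+$, then either $Q=P$ or $t_Q<t_P$, so $\langle r_P,r_Q\rangle=t_Q=\langle\eta,r_Q\rangle$. Hence $\eta-r_P\in V_S$. Thus $r_P$ is the residual for $S$, and $S$ explains the variance $c-t_P=v(S)$.

Now assume (I) as well. For $P\ne P_0$ write $\eta-r_P=\sum_{i\in P^-}y_{i,P}$ with $y_{i,P}\in V_i$. Take new orthonormal variables $e_{i,P}$, $i\in P^-$, orthogonal to all earlier variables. Replace the regressors of each player $i$ by the variables
$$\xi_{i,P}=y_{i,P}+e_{i,P}-\frac1{|P^-|}\sum_{j\in P^-}e_{j,P}\qquad(i\in P^-).$$
Again there are at most $2^{n-1}$ per player. If $S\in P$, then $r_P$ is orthogonal to the new regressors of $S$, and
$$\eta-r_P=\sum_{i\in P^-}\xi_{i,P} \tag{1}$$
lies in their span. So the game is unchanged.

In a linear relation among the $\xi_{i,P}$, the terms $e_{i,P}$ force the coefficients to depend on $P$ only. By (1) we get a relation among the independent vectors $r_{P_0}-r_P$, so all coefficients vanish. In either construction, a player left without regressors may be given one that is orthogonal to everything else. ∎

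Strictly monotone games satisfy (U) and (I) vacuously, so Theorem 1 contains Pintér's inclusions. It also shows that $\mathcal R_d=\mathcal G_R$ for $d\ge2^{n-1}$.

**Lemma 2** *We have $\mathcal R_d=\mathcal G_d+\mathrm{Add}\subseteq\mathcal G_{d+1}$. The classes $\mathcal R_d$, $\mathcal G_R$ and $\mathcal G_{ns}$ are closed under adding members of $\mathrm{Add}$.*

*Proof* To add $tx_i$ with $t>0$, take a new variable of variance $t$ orthogonal to all others, add it to $\eta$, and make it a regressor of $i$. This preserves nonsingularity and the ranks in Definition 2.

It remains to show $\mathcal R_d\subseteq\mathcal G_d+\mathrm{Add}$. Decompose $V_i$ orthogonally as $V_i^0\oplus V_i^1$, where $V_i^0=V_i\cap V_{N\setminus i}^\perp$. Then $\dim V_i^1\le d$. The spaces $V_i^0$ are orthogonal to one another and to all $V_j^1$, so they contribute a member of $\mathrm{Add}$. ∎

In a nonsingular model let $C$ be the covariance matrix of the regressors and $b$ the vector of their covariances with $\eta$. Every positive definite $C$ and every $b$ can occur. Let $\beta(S)$ be the coefficient vector $C_S^{-1}b_S$, extended by zeros to the regressors outside $S$. Then
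$$v(S)=b^\top\beta(S),\qquad \delta v(S)=2\,\delta b^\top\beta(S)-\beta(S)^\top\delta C\,\beta(S). \tag{2}$$
Hence the image of the differential of $(C,b)\mapsto v$ is spanned by the coefficient functions $\beta_a$ and their products $\beta_a\beta_{a'}$.

Put $d_0=2^{\lceil n/2\rceil-1}$. From now on $N=A\cup B$ is a fixed partition with $1\in A$, $2\in B$, $|A|=\lceil n/2\rceil$ and $|B|=\lfloor n/2\rfloor$.

**Proposition 1** *For every $g\in\mathcal G^N$ and all large $t$, the game $g+t\alpha$ is generated by a nonsingular model with at most $d_0$ regressors per player.*

*Proof* Apply the nonsingular construction of Theorem 1 to the game $|S|$ on $A$. Every plateau is a single coalition. By (1), the indicator function of each non-empty coalition in $A$ is a coefficient function. Do the same on $B$, take the two models orthogonal to each other, and add their explained variables.

The resulting model generates $\alpha$. Its coefficient functions include $\mathbf 1[S\cap A=T]$ and $\mathbf 1[S\cap B=T']$ for all non-empty $T\subseteq A$ and $T'\subseteq B$. These functions and their products span $\mathcal G^N$, so the differential (2) is onto. Therefore nonsingular models of this size generate a neighbourhood of $\alpha$. This neighbourhood contains $\alpha+g/t$ for large $t$, and we rescale. ∎

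## 3 The Shapley value

Let $v_i'(S)=v(S\cup i)-v(S)$ for $S\subseteq N\setminus i$. Players $i\neq j$ are *equivalent* in $v$ if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$. The Shapley value (Shapley, 1953) is
$$\phi_i(v)=\sum_{S\subseteq N\setminus i}\frac{|S|!\,(n-|S|-1)!}{n!}\,v_i'(S).$$

**Definition 3** A solution $\psi:\mathcal A\to\mathbb R^N$ on a class $\mathcal A\subseteq\mathcal G^N$ satisfies the following axioms if the stated conditions hold for all $v,w\in\mathcal A$ and all players:

- *Pareto optimality (PO)*: $\sum_i\psi_i(v)=v(N)$;
- the *equal treatment property (ETP)*: $\psi_i(v)=\psi_j(v)$ whenever $i$ and $j$ are equivalent in $v$;
- *strong monotonicity (SM)*: $v_i'\le w_i'$ implies $\psi_i(v)\le\psi_i(w)$;
- *marginality (M)*: $v_i'=w_i'$ implies $\psi_i(v)=\psi_i(w)$.

The Shapley value satisfies all four, and SM implies M. We use Young's theorem in the following form; see also Pintér (2015).

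**Theorem 2 (Young, 1985)** *The Shapley value is the only solution on $\mathcal G^N$ satisfying PO, ETP and M.*

Our main result is the following.

**Theorem 3**

1. *Let $n\ge2$ and $d\ge2^{\lceil n/2\rceil-1}$. On each of $\mathcal R_d$, $\mathcal G_R$ and $\mathcal G_{ns}$, the Shapley value is the only solution satisfying PO, ETP and M. Moreover, a solution on $\mathcal G_{d+1}$ satisfying these axioms equals $\phi$ on $\mathcal G_d$.*
2. *There is an $n_0$ such that for $n\ge n_0$ and $1\le d\le 2^{n/2}/n^9$ the following holds. Some continuous, positively homogeneous solution on $\mathcal R_d$ satisfies PO, ETP and SM, and differs from $\phi$ for Lebesgue almost every nonsingular model $(C,b)$ with exactly $d$ regressors per player. In particular, Young's axiomatization fails on both $\mathcal R_d$ and $\mathcal G_d$.*

*Proof (of Theorem 3, part 1)* Let $\mathcal A$ be one of $\mathcal R_d,\mathcal G_R,\mathcal G_{ns},\mathcal G_{d+1}$. Let $\psi$ satisfy PO, ETP and M on $\mathcal A$, and put $h=\psi-\phi$, so that $\sum_ih_i=0$.

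Adding $tx_i$ to a game does not change the marginal contributions of any $j\ne i$. If both games lie in $\mathcal A$, then it does not change $h_j$ for $j\neq i$, and hence not $h_i$ either. Therefore
$$v+\mathrm{Add}\subseteq\mathcal A\ \Longrightarrow\ h\text{ is constant on }v+\mathrm{Add}. \tag{3}$$

By Proposition 1 and Lemma 2, every $g\in\mathcal G^N$ satisfies $g+t\alpha+\mathrm{Add}\subseteq\mathcal A$ for large $t$. So $H(g)=h(g+t\alpha)$ does not depend on $t$ once $t$ is large. The solution $\phi+H$ satisfies PO, ETP and M on $\mathcal G^N$, and Theorem 2 gives $H=0$. By (3), $h(v)=0$ whenever $v+\mathrm{Add}\subseteq\mathcal A$. Lemma 2 now yields all the assertions. ∎

For part 2 we will transfer payoff between players 1 and 2. The amount will depend on their interaction
$$Dv(S)=v(S\cup\{1,2\})-v(S\cup1)-v(S\cup2)+v(S),\qquad S\subseteq N\setminus\{1,2\},$$
which can be computed from $v_1'$ and also from $v_2'$. To respect ETP we must show that $Dv$ typically rules out the presence of equivalent players. This will follow from a dimension count.

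We allow complex parameters. Let $\Omega_d$ be the set of complex pairs $(C,b)$, with $d$ coordinates per player, such that $C$ is symmetric and every $C_S$ is invertible. It is an irreducible variety, and (2) holds on it. Put
$$\rho=nd+\binom{nd+1}2-nd^2=d\,\frac{n(n+1)}2+\binom d2(n^2-2n).$$

**Proposition 2** *Let $n$ be sufficiently large and $1\le d\le2^{n/2}/n^9$. Then the maps $(C,b)\mapsto v$ and $(C,b)\mapsto Dv$ on $\Omega_d$ both have generic rank $\rho$.*

We prepare the proof with four lemmata.

Let $I$ be a set of $m\ge40$ players. Equip the complex functions on the subsets of $I$ with the inner product of the uniform distribution. The functions $\chi_R=\prod_{i\in R}(1-2x_i)$ form an orthonormal basis, and we call $|R|$ the *level* of $\chi_R$. The functions with levels at most $k$ are the polynomials in the $x_i$ of degree at most $k$; denote their space by $\mathrm{Pol}_k$. Multiplication by a member of $\mathrm{Pol}_k$ moves levels by at most $k$.

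The inclusion matrix of $k$-subsets in $(k+1)$-subsets of $I$ has rank $\binom mk$ for $k<m/2$ (Gottlieb, 1966). After rescaling the monomials, this gives the following fact. If $\lambda=c+\sum_{i\in I}a_ix_i$ with all $a_i\ne0$, then
$$\deg(\lambda f)=\deg f+1\quad\text{whenever } f\ne0\text{ and }\deg f<m/2. \tag{4}$$

We use three pairs $(I,K)$, namely $(A,\{1\})$, $(B,\{2\})$ and $(N,\{1,2\})$. Put $r=\lfloor m/2\rfloor$, and let $\Pi_I$ be the orthogonal projection on
$$\operatorname{span}\{\chi_R:\ K\subseteq R\subseteq I,\ \ r-16\le|R\setminus K|\le r\}.$$
Both $\Pi_N$ and $\Pi_A\otimes\Pi_B$ vanish on $\ker D$, so they factor through $D$.

Let $\lambda^\emptyset=\frac12+\sum_{i\in I}a_ix_i$, with $a_2=2$ and all other $a_i=1$. For $T\subseteq I$ put $\lambda^T(S)=\lambda^\emptyset(S\triangle T)$. Each $\lambda^T$ is affine, has non-zero coefficients, and vanishes nowhere. Its restrictions obtained by fixing the variables in $K$ differ from one another by non-zero constants.

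**Lemma 3** *Let $\lambda=\lambda^T$, $\nu\in\{1,2\}$ and $0\ne p\in\mathrm{Pol}_3$. If $\Pi_I(p/\lambda^\nu)=0$, then $p/\lambda^\nu$ has degree $\deg p-\nu$.*

*Proof* Put $f=p/\lambda^\nu$. A subscript $\sigma\subseteq K$ denotes restriction to the coalitions with $S\cap K=\sigma$. By assumption, $h=\sum_\sigma(-1)^{|\sigma|}f_\sigma$ has no component at the levels $r-16,\dots,r$. Write $h=h_-+h_+$, where $h_-$ has levels at most $r-17$ and $h_+$ has levels at least $r+1$.

The function $G=\prod_\sigma\lambda_\sigma^\nu$ has degree at most $8$ and vanishes nowhere. The functions $Gh$ and $Gh_-$ have degree at most $r-9$, since $\deg(Gh)\le11$ and $r\ge20$. But $Gh_+$ has levels at least $r-7$. Hence $Gh_+=0$, so $h_+=0$ and $\deg h\le r-17$.

Write $\lambda_\sigma=\ell+c_\sigma$, where $\ell$ is linear and the constants $c_\sigma$ are distinct. Choose a univariate polynomial $F_\sigma$ of degree at most $7$ that is $1$ modulo $(z+c_\sigma)^\nu$ and $0$ modulo $(z+c_\tau)^\nu$ for $\tau\ne\sigma$. Then $F_\sigma(\ell)h$ differs from $\pm f_\sigma$ by a polynomial of degree at most $10$. So $\deg f_\sigma\le r-10$ for every $\sigma$, and $\deg f\le r-8$. Now apply (4) $\nu$ times. ∎

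Fix $\nu$, and let $P^T$ be the orthogonal projection on the space $U^T=\Pi_I\big(\mathrm{Pol}_3/(\lambda^T)^\nu\big)$. This space has dimension at most $m^3$.

**Lemma 4** *If $T\subseteq I$ is uniformly distributed, then $\|\mathbb E P^T\|=O(m^{7/2}2^{-m})$.*

*Proof* Translation by $T$ multiplies $\chi_R$ by $(-1)^{|R\cap T|}$ and carries $U^\emptyset$ to $U^T$. Hence $\mathbb EP^T$ is the diagonal part of $P^\emptyset$ in the basis $(\chi_R)$. The diagonal entries are non-negative and have sum at most $m^3$. They vanish unless $\chi_R$ is in the range of $\Pi_I$, and they are invariant under permutations of $I\setminus K$. Each relevant orbit has $\binom{m-|K|}{k}$ elements with $r-16\le k\le r$, which is of order $2^m/\sqrt m$. ∎

For large $m$ there is a graph on $I$ with the following extension property: for any set of at most five vertices, each pattern of adjacency to the set is realized by a vertex outside it. Indeed, a random graph has this property with probability tending to one. Fix such a graph, with adjacency matrix $J$, and put $q_i=x_i\sum_kJ_{ik}x_k$.

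**Lemma 5** *Let $\lambda=c+\sum_{i\in I}a_ix_i$ with all $a_i\ne0$.*

(a) *If $\sum_iy_iq_i\in\mathrm{Pol}_1+\lambda\,\mathrm{Pol}_1$, then $y=0$.*

(b) *If $Y$ is antisymmetric and $\sum_{i,j}Y_{ij}q_ix_j\in\mathrm{Pol}_2+\lambda\,\mathrm{Pol}_2$, then $Y=0$.*

*Proof* (a) Comparing quadratic terms gives $(y_i+y_k)J_{ik}/(a_ia_k)=z_i+z_k$ for some numbers $z_i$. For an edge $ik$, choose further vertices $i',k'$ adjacent neither to each other nor to $i,k$. The alternating sum over $\{i,i'\}\times\{k,k'\}$ gives $y_i+y_k=0$. Every vertex lies in a triangle, so $y=0$.

(b) The coefficient of $x_ix_jx_k$ is
$$c_{ijk}=J_{ij}(Y_{ik}+Y_{jk})+J_{ik}(Y_{ij}+Y_{kj})+J_{jk}(Y_{ji}+Y_{ki}).$$
By assumption, $c_{ijk}/(a_ia_ja_k)=z_{ij}+z_{ik}+z_{jk}$ for some numbers $z_{ij}$.

Fix distinct vertices $k,k'$, and put $w_i=Y_{ik}/a_k-Y_{ik'}/a_{k'}$. Let $ij$ be an edge whose ends are different from, and non-adjacent to, $k$ and $k'$. Choose further vertices $i',j'$ adjacent neither to each other nor to these four. The alternating sum over $\{i,i'\}\times\{j,j'\}\times\{k,k'\}$ gives $w_i+w_j=0$. Every common non-neighbour of $k$ and $k'$ lies in a triangle of common non-neighbours, so $w_i=0$ for all such $i$.

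Thus there are numbers $\gamma_i$ with $Y_{ik}=\gamma_ia_ia_k$ for all non-adjacent $i\neq k$. Antisymmetry gives $\gamma_i+\gamma_k=0$ for these pairs. Every vertex lies in an independent triple, so $\gamma=0$, and $Y$ vanishes on non-edges.

The complementary graph also has the extension property. By antisymmetry, passing to it changes $c_{ijk}$ to $-c_{ijk}$. So the same argument shows that $Y$ vanishes on edges. ∎

Next we describe the special models that we need. For $\theta\in\Omega_1$ let $L(\theta)=\operatorname{span}(1,\beta_1,\dots,\beta_n)$. For spaces of functions, $LL'$ denotes the span of the products, and $L^2=LL$.

Fix graphs as above on $A$ and on $B$. On each of these two sets, let $f_i$ be the coefficient functions of the model $(\mathrm{Id}+\varepsilon J,\mathbf 1)$, with $\varepsilon\neq0$ small. The normal equations give
$$f_i=x_i\Big(1-\varepsilon\sum_kJ_{ik}f_k\Big)=x_i-\varepsilon q_i+O(\varepsilon^2).$$
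Let $\lambda=c+\sum_{i\in A}a_ix_i$ be one of the functions $\lambda^T$ on $A$. Let $\lambda'=c'+\sum_{j\in B}a_jx_j$ be one of those on $B$. Put
$$L_\varepsilon=\frac1\lambda\operatorname{span}\{1,\ x_i\ (i\in A),\ f_j\ (j\in B)\},\qquad
L'_\varepsilon=\frac1{\lambda'}\operatorname{span}\{1,\ f_i\ (i\in A),\ x_j\ (j\in B)\}.$$

These spaces are limits of spaces $L(\theta)$. Indeed, replacing $(C,b)$ by $(C+bb^\top/c,\,b)$ replaces $\beta$ by $c\beta/(c+v)$. Since $v=b^\top\beta$, it replaces $L$ by $L/(c+v)$. Apply this to
$$C=\operatorname{diag}(1/a_i)_{i\in A}\oplus(\mathrm{Id}+\varepsilon J),\qquad b=(\mathbf 1,t\mathbf 1).$$
Here $c+v=\lambda+O(t^2)$, so we obtain $L_\varepsilon$ as $t\to0$. The space $L'_\varepsilon$ is obtained in the same way. The same construction with a diagonal matrix on all of $N$ shows that, for $I=N$, each space $\mathrm{Pol}_1/\lambda^T$ equals $L(\theta)$ for some $\theta\in\Omega_1$.

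Write $\Phi(p)=\Pi_A(p/\lambda)$, $\Phi'(p)=\Pi_B(p/\lambda')$ and $\Pi=\Pi_A\otimes\Pi_B$.

**Lemma 6** *The space $\Phi(\mathrm{Pol}_3)\otimes\Phi'(\mathrm{Pol}_3)$ has a subspace of dimension $n^2-2n$ each of whose elements is a limit, as $\varepsilon\to0$, of elements of $\Pi(L_\varepsilon L'_\varepsilon)$.*

*Proof* Such limits form a linear space. We exhibit enough of them. Put $m=|A|$, $m'=|B|$, $\omega=\Phi(1)$ and $\omega'=\Phi'(1)$. By Lemma 3, $\omega$ and $\omega'$ are non-zero.

For $i,k\in A$ we have $x_if_k\to x_ix_k$ and $(x_if_k-x_kf_i)/\varepsilon\to q_ix_k-q_kx_i$. So the limits include $\Phi(Q)\otimes\omega'$, where
$$Q=\mathrm{Pol}_2+\operatorname{span}\{q_ix_k-q_kx_i: i,k\in A\}.$$
By Lemmata 3 and 5(b), $\dim Q=m^2+1$ and the kernel of $\Phi$ on $Q$ is $\lambda\,\mathrm{Pol}_1$. Thus $\dim\Phi(Q)=m^2-m$. Together with the corresponding space $\omega\otimes\Phi'(Q')$, we obtain
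$$m^2-m+m'^2-m'-1 \tag{5}$$
dimensions. They all vanish when we factor out $\omega$ in the first tensor factor and $\omega'$ in the second.

Let bars denote the images under $\Phi$ or $\Phi'$ in these quotients. By Lemmata 3 and 5(a), the only relation among the $\bar x_i,\bar q_i$ ($i\in A$) is $\sum_i a_i\bar x_i=0$, up to a scalar. The same holds on $B$. For $i\in A$ and $j\in B$ we have three further kinds of limits.

- The products $x_ix_j$ give the vectors $\bar x_i\otimes\bar x_j$. They span $(m-1)(m'-1)$ dimensions.
- The functions $(x_ix_j-f_if_j)/\varepsilon$ give the vectors $\bar q_i\otimes\bar x_j+\bar x_i\otimes\bar q_j$. A combination of these vanishes only if its coefficient matrix is proportional to $(a_ia_j)$. They span $mm'-1$ dimensions.
- Since $\Phi(\lambda)=0$, we have $\Phi(c+\sum a_if_i)=-\varepsilon\,\Phi(\sum a_iq_i)+O(\varepsilon^2)$, and likewise on $B$. So $\varepsilon^{-2}(c+\sum a_if_i)(c'+\sum a_jf_j)$ gives the non-zero vector $(\sum a_i\bar q_i)\otimes(\sum a_j\bar q_j)$.

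The three kinds lie in independent summands of the quotient. Adding their dimensions to (5) gives $(m+m')^2-2(m+m')=n^2-2n$. ∎

*Proof (of Proposition 2)* It suffices to bound the generic rank of $v$ from above, and the rank of $Dv$ at one point from below.

*Upper bound.* By (2), the image of the differential is spanned by $nd+\binom{nd+1}2$ monomials in $\beta$. For coordinates $a,a'$ of the same player, $\beta_a(b-C\beta)_{a'}$ vanishes on every coalition. This gives $nd^2$ relations, and we show that they are generically independent.

A dependence among them gives a block diagonal matrix $Y=\bigoplus_i Y_i$ with $YC+CY^\top=0$. Take all blocks of $C$ to be identity matrices, except $C_{23}=C_{32}=\operatorname{diag}(1,\dots,d)$. Then the $Y_i$ are antisymmetric, are equal, and commute with $C_{23}$. So $Y=0$. Independence is a Zariski open condition on the symmetric matrix $C$, so the generic rank of $v$ is at most $\rho$.

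*Lower bound.* Call a tuple of members of $\Omega_1$ *generic* if its free entries are algebraically independent over $\mathbb Q$. Take a generic tuple $\theta_1,\dots,\theta_d$. Its direct sum is a point of $\Omega_d$. At this point the image of the differential of $Dv$ is
$$\sum_{l\le k}D\big(L(\theta_l)L(\theta_k)\big).$$
We prove two claims.

(i) Modulo $D(W^2)$, where $W$ is spanned by $1$ and the $d-1$ spaces other than $L(\theta_l)$, the space $D(L(\theta_l)^2)$ has dimension at least $n(n+1)/2$.

(ii) Let $l\neq k$. Let $W$ be spanned by $1$ and the $d-2$ spaces other than $L(\theta_l)$ and $L(\theta_k)$, and put $E(\theta)=(W+L(\theta))^2$. Modulo $D(E(\theta_l)+E(\theta_k))$, the space $D(L(\theta_l)L(\theta_k))$ has dimension at least $n^2-2n$.

Adding first the terms with $l=k$ and then those with $l<k$, the claims give rank at least $\rho$.

The dimensions in the claims are differences of ranks of matrices whose entries are rational functions over $\mathbb Q$. So a claim that fails for one generic tuple fails for all of them. We keep the models defining $W$ fixed, and note that their generic completions are dense. In both claims $\dim W\le nd$.

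Suppose that (i) fails. Put $E=\Pi_N(W^2)$. Then $\Pi_N(L(\theta)^2)$ has dimension less than $n(n+1)/2$ modulo $E$ for a dense set of $\theta$. By semicontinuity of rank this holds for all $\theta\in\Omega_1$.

Take $L(\theta)=\mathrm{Pol}_1/\lambda^T$ and $\nu=2$. By Lemma 3, $\Pi_N(L(\theta)^2)$ has dimension $\dim\mathrm{Pol}_2-1=n(n+1)/2$, and it is contained in $U^T$. Hence $U^T\cap E\ne0$ for every $T\subseteq N$. Let $P_E$ be the orthogonal projection on $E$. Lemma 4 gives
$$1\le\mathbb E\operatorname{tr}(P^TP_E)=O\big(n^{7/2}2^{-n}(nd)^2\big)=O(n^{-25/2}),$$
a contradiction for large $n$.

Suppose that (ii) fails. Take $\nu=1$ and $s=\lfloor2^{n/2}n^{-27/4}\rfloor$, so that $n^2d=o(s)$ uniformly in $d$. For independent uniform subsets $T,\tilde T$ of $A$, Lemma 4 gives
$$\mathbb E\|P^TP^{\tilde T}\|^2\le\mathbb E\operatorname{tr}(P^TP^{\tilde T})=O(n^{13/2}2^{-n/2}),$$
which is at most $1/s$ for large $n$. The same holds on $B$. So we can choose $s$ functions $\lambda_l$ on $A$ and $s$ functions $\lambda'_k$ on $B$, all of the form $\lambda^T$, whose projections $P_l$ and $P'_k$ satisfy
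$$\sum_{l,\tilde l}\|P_lP_{\tilde l}\|^2\le2s,\qquad\sum_{k,\tilde k}\|P'_kP'_{\tilde k}\|^2\le2s. \tag{6}$$
Let $Z_{lk}$ be the subspace given by Lemma 6 for the pair $(\lambda_l,\lambda'_k)$.

Choose first $\varepsilon$ and then $t$ small in the special models, and then perturb these models to make them generic jointly with the fixed ones. We obtain models $\zeta_1,\dots,\zeta_s$ and $\zeta'_1,\dots,\zeta'_s$ such that every $\Pi(L(\zeta_l)L(\zeta'_k))$ contains a subspace of dimension $n^2-2n$ as close to $Z_{lk}$ as we wish.

Since (ii) fails and $\Pi$ factors through $D$, this subspace contains a unit vector of $\Pi(E(\zeta_l)+E(\zeta'_k))$. Now $E(\zeta)=W^2+L(\zeta)(W+L(\zeta))$ and $\dim(W+L(\zeta))\le nd$. Hence these $s^2$ unit vectors span a space of dimension at most
$$(nd)^2+2s(n+1)nd=o(s^2). \tag{7}$$
Passing to a convergent subsequence, we obtain unit vectors $F_{lk}\in Z_{lk}$ whose span also obeys the bound (7).

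On the other hand, $F_{lk}$ lies in the range of $P_l\otimes P'_k$, so
$$|\langle F_{lk},F_{\tilde l\tilde k}\rangle|\le\|P_lP_{\tilde l}\|\,\|P'_kP'_{\tilde k}\|.$$
By (6), the Gram matrix $\Gamma$ of these vectors satisfies $\operatorname{tr}\Gamma=s^2$ and $\operatorname{tr}\Gamma^2\le4s^2$. The Cauchy–Schwarz inequality for its eigenvalues gives
$$\operatorname{rank}\Gamma\ge\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}\Gamma^2}\ge\frac{s^2}4 .$$
This contradicts (7) for large $n$. ∎

*Proof (of Theorem 3, part 2)* For a game $v$ put $v^0=v-\sum_iv(\{i\})x_i$. Then $Dv^0=Dv$, and players equivalent in $v$ are equivalent in $v^0$. Let $X$ be the Zariski closure of the set of games $v^0$ arising from $\Omega_d$. It is irreducible, and $\dim X\le\rho$ by Proposition 2.

We have $w^0\in X$ for every $w\in\mathcal R_d$. By Lemma 2 it is enough to check this for $w\in\mathcal G_d$. Add zero regressors until each player has $d$ of them. Since $b_S$ lies in the range of $C_S$, the games of the nonsingular models $(C+\varepsilon\,\mathrm{Id},b)$ converge to $w$ as $\varepsilon\downarrow0$.

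For $i\ne j$ let $X_{ij}$ be the subvariety of $X$ on which $i$ and $j$ are equivalent. It is proper. To see this, take a third player $k$, give $i$ and $k$ the regressor $\eta\ne0$, and give everyone else the zero regressor. Then $v^0(\{i,k\})<0=v^0(\{j,k\})$. Hence $\dim X_{ij}<\rho$.

Define the cone
$$\mathcal Z=\{Dw:\ w\in\mathcal R_d\text{ has two equivalent players}\}.$$
It lies in $\bigcup_{i\neq j}D(X_{ij})$, whose Zariski closure has dimension less than $\rho$. By Proposition 2, the image of $(C,b)\mapsto Dv$ has dimension $\rho$. So some polynomial vanishes on $\mathcal Z$ but not on this image. Its composition with $(C,b)\mapsto Dv$ is a non-zero rational function. Consequently
$$\Delta(v)=\inf_{z\in\mathcal Z}\|Dv-z\|_1$$
is positive for almost every real $(C,b)$ with $C$ positive definite.

Let $\kappa>0$ be the smallest weight in the formula for $\phi$. On $\mathcal R_d$ define
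$$\psi_1=\phi_1+\kappa\Delta,\qquad\psi_2=\phi_2-\kappa\Delta,\qquad\psi_i=\phi_i\quad(i>2).$$
This solution is continuous and positively homogeneous, satisfies PO, and differs from $\phi$ wherever $\Delta>0$. If $v$ has two equivalent players, then $\Delta(v)=0$, so ETP holds.

Finally, let $i\in\{1,2\}$ and $v_i'\le w_i'$. Each entry of $D(w-v)$ is a difference of two entries of $w_i'-v_i'$, and each entry of the latter is used once. Therefore
$$\kappa\,|\Delta(w)-\Delta(v)|\le\kappa\,\|Dw-Dv\|_1\le\kappa\,\|w_i'-v_i'\|_1\le\phi_i(w)-\phi_i(v).$$
Hence $\psi_i(v)\le\psi_i(w)$. The other players receive their Shapley values, so SM holds. ∎

To conclude, for large $n$ the force of Young's axioms in regression depends on how many canonical correlations a group may have with the others. With $2^{\lceil n/2\rceil-1}$ of them, marginality already determines the Shapley value. With at least one and at most $2^{n/2}/n^9$, even strong monotonicity does not. We leave open the range between these bounds. We also leave open whether the extra regressor in the last assertion of Theorem 3, part 1, can be dispensed with when $d<2^{n-1}$.
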